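# Sensitivity of Overlay Backpressure to Forwarder Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an overlay network, routers control what enters each tunnel, while legacy forwarders decide the order in which packets leave it. For non-overlapping tunnels, threshold-based backpressure is throughput optimal under every work-conserving forwarding discipline, and simulations suggest that its delay does not depend on the discipline either. We determine how far this is true. Assume non-overlapping tunnels with fixed integer capacities, bounded arrivals per slot, and a threshold no smaller than the bandwidth-delay product of any tunnel. We prove that every router queue stays within a constant of the corresponding queue of ordinary backpressure on direct links. This holds for every arrival sequence and at all times, including in overload. Hence the discipline changes the backlog by at most a load-independent constant. The constant is exponential in the number of queues, and exponential growth is unavoidable. We give a network with two sessions, $5n+4$ routers, one forwarder, and i.i.d. arrivals just inside the throughput region, in which strict priority keeps the total backlog $O(n)$ while FIFO gives an average backlog of at least $2^n$.

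## I. Introduction

Backpressure routing [2] achieves maximum throughput, but it needs every node to take routing decisions. An overlay relaxes this requirement [4]. A few nodes, the *routers*, route dynamically. They are joined by *tunnels*, which are fixed paths through legacy *forwarders*. Unlike a link, a tunnel stores packets and may reorder them in a way that the routers do not control.

Paschos and Modiano [1] introduced Threshold-based Backpressure (BP-T), which stops feeding a tunnel when it holds more than $T$ packets. For non-overlapping tunnels, they proved that BP-T is maximally stable under every work-conserving forwarding discipline. They also observed something that their theorem does not explain [1, Sec. V-B]. On a small network, FIFO, strict priority and two other disciplines gave average delays within half a percent of each other at every load tested. *In this paper we ask by how much the forwarding discipline can change the backlog of BP-T.*

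The answer has two parts. Both concern non-overlapping tunnels with fixed integer capacities and bounded arrivals per slot.

First, if $T$ covers the bandwidth-delay product of each tunnel, then BP-T follows ordinary backpressure on direct links up to an additive constant, on every sample path (Theorem 2). The constant does not depend on the time, the load or the discipline. This explains why the relative difference between disciplines vanishes as the backlog grows. It also recovers the theorem of [1], with a threshold that is linear rather than quadratic in the tunnel length.

Second, the constant can be exponential in the number of routers (Theorem 5). At a load close to the boundary of the throughput region, changing one forwarder from strict priority to FIFO can raise the average backlog from linear to exponential.

Later work on overlays treats overlapping tunnels [5] and more general uncontrollable nodes [6]. It gives stability and backlog guarantees, but it does not compare trajectories under different disciplines. The closest result we know is due to Sharifnassab, Tsitsiklis and Golestani [7], [8]. They bound the distance from a MaxWeight trajectory to a *constant-rate fluid solution* in terms of the cumulative fluctuation of the arrivals. Comparing two systems through such a fluid solution leaves an error that grows like $\sqrt t$ under i.i.d. arrivals. We compare the two systems directly, so their common fluctuations cancel. The same argument gives a two-trajectory bound in the model of [7] with integer data (Proposition 4). Exponential queues are known for MaxWeight in adversarial wireless networks [9]. Our example has fixed capacities and i.i.d. arrivals, and the same traffic produces small queues under another discipline.

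The upper bound uses two classical ideas. One is the reduction of a deterministic tandem to its bottleneck [14], [15]. The other is the perceptron cycling theorem [10], [11], for which quantitative versions appear in [12]. We prove the explicit version that we need, using a convex function in the spirit of the Dupuis–Ishii construction for the Skorokhod problem [13].

## II. System Model

We use the model of [1]. Time is slotted and the network starts empty.

### A. Routers and Tunnels

The overlay is a directed graph $(\mathcal V,\mathcal E)$ of routers and tunnels. Tunnel $e=(i,j)$ has $M_e\ge0$ forwarders and $M_e+1$ links with positive integer capacities. Its first link has capacity $R_e^{\rm in}$, and its smallest capacity is $r_e$. The tunnels are *non-overlapping*: each has the full capacity of its links to itself. A tunnel with $M_e=0$ is a direct link.

Let $R_{\max}$ be the largest link capacity, and let $d$ be the largest number of tunnels, incoming and outgoing, at a router.

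### B. Queue Dynamics

Each session $c\in\mathcal C$ has a destination router. Router $i$ holds $Q_i^c(t)$ packets of session $c$ at the start of slot $t$, with $Q_i^c\equiv0$ at the destination. The other $N\le|\mathcal V||\mathcal C|$ queues form a vector $Q(t)\in\mathbb Z_+^N$.

In slot $t$, $\mu_e^c(t)$ packets of session $c$ enter tunnel $e$ and $\phi_e^c(t)$ leave it. At the end of the slot, $A_i^c(t)\in\{0,\dots,A_{\max}\}$ packets arrive exogenously. Thus
$$Q_i^c(t+1)=Q_i^c(t)-\sum_{e\text{ out of }i}\mu_e^c(t)+\sum_{e\text{ into }i}\phi_e^c(t)+A_i^c(t).$$
These variables count real packets, and no dummy packets are sent. The arrival sequence is arbitrary unless stated otherwise. In one slot, a router queue changes by at most
$$D\triangleq A_{\max}+dR_{\max}.$$

Let $F_e^c(t)$ be the number of session $c$ packets inside tunnel $e$. Dropping the superscript denotes the sum over sessions. A direct link has $F_e\equiv0$.

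### C. Forwarding Disciplines

A packet that reaches a forwarder in slot $t$ may leave it from slot $t+1$ on. Forwarders are *work-conserving*: one that holds $m$ packets and has outgoing capacity $R$ sends $\min\{m,R\}$ of them. A *discipline* is any rule for choosing these packets. It may be randomized, depend on the past, and differ between forwarders.

With each tunnel we associate a *virtual link*. This is a FIFO queue of rate $r_e$, with no transit time, that receives a copy of every packet entering the tunnel. Its output $g_e$ and backlog $G_e$ satisfy
$$g_e(t)=\min\{r_e,\;G_e(t)+\mu_e(t)\},\qquad G_e(t+1)=G_e(t)+\mu_e(t)-g_e(t).$$

**Lemma 1 (Tunnel and Virtual Link).** *Under any routing policy and any discipline,*
$$G_e(t)\le F_e(t)\le G_e(t)+M_er_e .$$

*Proof.* See Appendix A. ∎

## III. The Insensitivity Problem

We study the following two policies from [1].

---

**Threshold-based Backpressure (BP-T and BP-T2)**

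In each slot, tunnel $e=(i,j)$ selects a session that maximizes the differential $Q_i^c(t)-Q_j^c(t)$. Let $W_e(t)$ be the maximum. The tunnel is *open* if $F_e(t)\le T$.

An open tunnel requests $R_e^{\rm in}$ packets of the selected session if $W_e(t)>0$ (BP-T), or if $W_e(t)>F_e(t)$ (BP-T2).

If the requests to a queue exceed its content, all its packets are sent and are divided among the requests. Ties and such shortages are resolved arbitrarily.

---

Under both policies $F_e(t)\le F^{\max}\triangleq T+R_{\max}$. We assume that
$$T\ge (M_e+1)\,r_e\quad\text{for all }e\in\mathcal E. \tag{1}$$
The threshold prescribed in [1] satisfies (1).

Our benchmark is the *ideal network*, in which each tunnel $e$ is replaced by a direct link of capacity $r_e$. On this network BP-T is the classical backpressure policy. We write $Y(t)$ for its queue vector.

The throughput region $\Lambda$ of the overlay is that of the ideal network [1]. A rate vector $\lambda$ is *interior* if $\lambda+\delta\mathbf 1\in\Lambda$ for some $\delta>0$. We measure delay through the total backlog and its average,
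$$B(t)=\sum_{i,c}Q_i^c(t)+\sum_eF_e(t),\qquad \bar B=\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb E[B(s)].$$
For the ideal network we write $B_{\rm id}(t)$ and $\bar B_{\rm id}$. If the arrivals are bounded and i.i.d. over slots with an interior mean, then $\bar B_{\rm id}<\infty$ [2], [3]. An overlay policy with the same property is *maximally stable*.

A tunnel hides at most $F^{\max}$ packets from the routers, but this alone does not bound the effect of the discipline. Each reordering changes later routing decisions, and these changes could accumulate over time.

## IV. Sample Path Comparison

Let the overlay receive arrivals $A$ and the ideal network receive arrivals $A'$. Define
$$\sigma(t)=\max_{s\le t}\Big\|\sum_{\tau<s}\big(A(\tau)-A'(\tau)\big)\Big\|_\infty .$$
The main case is $A=A'$, for which $\sigma\equiv0$.

**Theorem 2 (Tracking of Ideal Backpressure).** *Consider non-overlapping tunnels operated by BP-T or BP-T2, with a threshold satisfying (1) and any work-conserving discipline. For any two arrival sequences bounded by $A_{\max}$, and for all $t$,*
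$$\|Q(t)-Y(t)\|_\infty\le 5^{N/2}\big(14\,DF^{\max}+5\,\sigma(t)\big).$$

*Proof.* See Appendix B. ∎

The idea is that each unit of virtual link capacity goes to a session whose differential is nearly maximal. Whenever the two systems use that unit differently, their difference takes a step that does not point away from the origin, up to a bounded error. There are finitely many possible steps, and a walk of this kind stays bounded.

**Corollary 3 (Insensitivity).** *Under the assumptions of Theorem 2, let*
$$\Gamma=14\,NDF^{\max}5^{N/2}+|\mathcal E|F^{\max}.$$

1. *With common arrivals, $|B(t)-B_{\rm id}(t)|\le\Gamma$ for all $t$. The total backlogs under any two disciplines therefore differ by at most $2\Gamma$ at all times.*
2. *BP-T and BP-T2 are maximally stable.*
3. *Along any sequence of arrival processes bounded by $A_{\max}$ for which $\bar B_{\rm id}$ is finite and tends to infinity, $\bar B/\bar B_{\rm id}\to1$ uniformly over disciplines.*

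*Proof.* For part 1, sum Theorem 2 over the $N$ queues and add the tunnel backlogs. Parts 2 and 3 follow by averaging. ∎

Maximal stability of BP-T2 is stated without proof in [1].

Condition (1) is within $r_e$ of being necessary. Suppose that $T<M_er_e$. After $M_e$ consecutive slots with $g_e=r_e$, identity (2) of Appendix A gives $F_e>T$, and the tunnel stays closed for as long as the run continues. The run therefore lasts at most $M_e+F^{\max}$ slots, so the tunnel cannot sustain the rate $r_e$.

The comparison argument also applies to the switched networks of [7]. Such a network has a finite set $\mathcal S\subset\mathbb Z_+^N$ of service vectors, closed under setting a coordinate to zero, and a routing matrix $P$ with nonnegative integer entries. Under MaxWeight,
$$Q(t+1)=Q(t)+A(t)-(I-P)\min\{\mu(t),Q(t)\},\qquad \mu(t)\in\arg\max_{\mu\in\mathcal S}\langle Q(t),(I-P)\mu\rangle .$$

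**Proposition 4 (Two MaxWeight Trajectories).** *There is a constant $C$, depending only on $\mathcal S$ and $P$, such that any two MaxWeight trajectories with the same integer initial state and nonnegative integer arrivals $A,A'$ satisfy*
$$\|Q(t)-Q'(t)\|_\infty\le C\,(1+\sigma(t))\quad\text{for all }t.$$

*Proof.* See Appendix C. ∎

## V. An Exponential Gap Between FIFO and Priority

### A. The Network

There are two sessions, with destinations $w_1$ and $w_2$. The other routers are $p$, $s_0$, and five routers $s_k,a_k,b_k,a_k',b_k'$ for each *stage* $k=1,\dots,n$. The session of stage $k\ge0$ is $c_k=1$ for even $k$ and $c_k=2$ for odd $k$.

The only forwarder lies in the tunnel $(p,s_0)$. Its incoming link has capacity 4 and its outgoing link has capacity 2. All other connections are direct links, of three kinds.

- *Main links* have capacity 1. They are $s_0\to w_1$ for stage 0, and the links of the path $s_k\to a_k\to b_k\to a_k'\to b_k'\to w_{c_k}$ for stage $k\ge1$.
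- *Taps* have capacity 1. They are $s_{k-1}\to a_k$ and $s_{k-1}\to a_k'$ for $k\ge1$.
- *Exits* are listed in Table I. Each leads from the listed router to the destination of the listed session. We call the listed queue an *exit queue*, and call the other session *wrong* for that exit. Exits of capacity 20 are *wide*.

**Table I. Exits and the arrivals to their queues.**

| Router | Session | Exit capacity | Exogenous arrivals per slot |
|---|---|---|---|
| $a_k$ | $c_{k-1}$ | 14 | $14-\xi$ |
| $b_k$ | $c_{k-1}$ | 20 | $14$ |
| $a_k'$ | $c_{k-1}$ | 15 | $15-\xi$ |
| $b_k'$ | $c_{k-1}$ | 20 | $15$ |
| $w_1$ | 2 | 16 | $16-\xi$ |
| $w_2$ | 1 | 16 | $16-\xi$ |
| $p$ | 2 | 20 | $6\zeta$ |
| $s_0$ | 2 | 20 | none |

In addition, $1-\xi$ packets of session 1 arrive at $p$ in each slot, and $1-\xi$ packets of session $c_k$ arrive at $s_k$ for each $k\ge1$. Every occurrence of $\xi$ is a separate Bernoulli$(\epsilon)$ variable, and $\zeta$ is Bernoulli$(1/2)$. All are independent, and they are drawn afresh in each slot. When $\xi=1$ we say that an arrival is *missing*.

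Every session may use every link. The routers run BP-T with $T=200$, which satisfies (1). Ties are resolved arbitrarily, and in a shortage the exits are served last.

The arrival rates are interior for every $0<\epsilon<1$. To see this, send the traffic of Table I over its exits, and the remaining traffic over the tunnel and the main links. Every link then has spare capacity, and every router has a path to both destinations.

### B. The Gap

**Theorem 5 (Exponential Sensitivity).** *For every $n\ge1$, the network above has the following properties.*

1. *If the forwarder gives strict priority to session 1, then $B(t)\le160n+300$ for all $t$, on every sample path.*
2. *If the forwarder uses FIFO, then $\bar B\ge2^n$ for all sufficiently small $\epsilon>0$, depending on $n$.*

*Proof.* See Appendix D. ∎

Under FIFO, session 1 packets collect behind session 2 packets and reach $s_0$ in bursts. Each stage is almost saturated, so it must repel the overflow of the previous stage. It must do so on two links in series, and the two differentials add up. Any excess over a fixed level is therefore doubled at every stage. Under priority that level is never reached.

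Corollary 3 and Theorem 5 determine the order of the exponent. Fix two sessions, $T=200$, $R_{\max}=20$ and $A_{\max}=16$. Over networks satisfying (1) and i.i.d. interior arrivals, the largest difference in $\bar B$ between two disciplines is $2^{\Theta(|\mathcal V|)}$.

## VI. Conclusions

On non-overlapping tunnels with fixed capacities and bounded arrivals, BP-T with a threshold satisfying (1) reproduces the sample paths of classical backpressure up to a constant. The insensitivity observed in [1] therefore holds up to a load-independent error. That error can nevertheless be exponential in the size of the network.

The bases of our two exponential bounds do not match. The lower bound also uses a load very close to the boundary, which we have not tried to optimize. It would be useful to identify topologies on which the constant is polynomial. Overlapping tunnels and time-varying capacities are not covered, since Lemma 1 does not apply to them.

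## Appendix A: Proof of Lemma 1

Drop the index $e$. Number the links of the tunnel $0,\dots,M$, with capacities $R_0,\dots,R_M$. Let $X_k(t)$ count the packets that crossed link $k$ before slot $t$, with $X_k(t)=0$ for $t\le0$. Define
$$(S_RX)(t)=\min_{s\le t}\,[X(s)+R(t-s)].$$

For $k\ge1$, work conservation gives $X_k(t+1)=\min\{X_k(t)+R_k,\,X_{k-1}(t)\}$. Unrolling this recursion yields $X_k(t+1)=(S_{R_k}X_{k-1})(t)$. The operators $S_R$ commute with time shifts and satisfy $S_RS_{R'}=S_{\min\{R,R'\}}$. Also $X_0=S_{R_0}X_0$. Hence
$$X_M(t+M)=(S_rX_0)(t).$$

The cumulative output $X$ of the virtual link obeys $X(t+1)=\min\{X(t)+r,\,X_0(t+1)\}$, so $X=S_rX_0$. Therefore
$$F(t)=X_0(t)-X(t-M)=G(t)+\sum_{s=t-M}^{t-1}g(s), \tag{2}$$
where $g(s)=0$ for $s<0$. The lemma follows from $0\le g\le r$. ∎

## Appendix B: Proof of Theorem 2

### A. A Cycling Lemma

The following is an explicit form of the perceptron cycling theorem [10]–[12] for integer steps. The norm $\|\cdot\|$ is Euclidean.

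**Lemma 6.** *Let $\theta,\rho>0$, and let $z(\cdot)$ be a continuous piecewise linear path in $\mathbb R^N$ that starts at $0$. Suppose that on each piece the velocity is an integer vector $u$ with $\|u\|\le\rho$, and that $\langle u,z\rangle\le\theta$ throughout the piece. Then $\|z\|\le(1+\rho^2)^{N/2}\theta$ along the path.*

*Proof.* Consider the finitely many subspaces $L$ spanned by integer vectors of norm at most $\rho$, including $L=\{0\}$. Let $\det L$ be the covolume of the lattice $L\cap\mathbb Z^N$ in $L$, with $\det\{0\}=1$. Its square is the determinant of an integer Gram matrix, so $\det L\ge1$.

Fix $K>\sqrt{1+\rho^2}$ and define
$$\beta_L=\frac{\theta K^{\dim L}}{\det L},\qquad V(z)=\max_L\big[\operatorname{dist}(z,L)^2+\beta_L^2\big].$$
We show that $V$ does not increase along the path.

Let $L$ attain the maximum at the current point $z$, and let $u$ be the current velocity. Write $z_L,u_L$ for the orthogonal projections on $L$, and put $u_\perp=u-u_L$. The derivative of $\operatorname{dist}(z,L)^2$ along the path is $2\langle u_\perp,z\rangle$. This is zero if $u\in L$, so assume $u\notin L$.

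Comparing the term of $L$ with that of $\{0\}$ gives $\theta^2+\|z_L\|^2\le\beta_L^2$. By Cauchy–Schwarz,
$$\langle u_\perp,z\rangle=\langle u,z\rangle-\langle u_L,z_L\rangle\le\theta+\|u_L\|\,\|z_L\|\le\beta_L\sqrt{1+\|u_L\|^2}. \tag{3}$$

Next let $L'=L+\mathbb Ru$. The lattice generated by $L\cap\mathbb Z^N$ and $u$ is a full-rank sublattice of $L'\cap\mathbb Z^N$, with covolume $\|u_\perp\|\det L$. Hence $\det L'\le\|u_\perp\|\det L$, which means $\|u_\perp\|\beta_{L'}\ge K\beta_L$. We also have
$$\operatorname{dist}(z,L)^2-\operatorname{dist}(z,L')^2=\frac{\langle u_\perp,z\rangle^2}{\|u_\perp\|^2}.$$
Comparing the term of $L$ with that of $L'$ therefore gives
$$\langle u_\perp,z\rangle^2\ge\|u_\perp\|^2(\beta_{L'}^2-\beta_L^2)\ge(K^2-\|u_\perp\|^2)\beta_L^2>(1+\|u_L\|^2)\beta_L^2. \tag{4}$$

Together, (3) and (4) force $\langle u_\perp,z\rangle<0$. Thus every term attaining the maximum has a nonpositive derivative, and so the right derivative of $V$ is nonpositive. Consequently
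$$\|z\|^2\le V(z)\le V(0)\le\theta^2K^{2N}.$$
Letting $K$ decrease to $\sqrt{1+\rho^2}$ completes the proof. ∎

### B. Virtual Links Make Nearly Optimal Choices

For a tunnel $e=(i,j)$, define $v_e^c\in\mathbb Z^N$ by $\langle v_e^c,Q\rangle=Q_i^c-Q_j^c$. Add a label $0$ for idling, with $v_e^0=0$. Every difference $v_e^{c'}-v_e^c$ has at most four nonzero entries, each equal to $\pm1$.

Divide the capacity of virtual link $e$ into $r_e$ unit *lanes*. In each slot, label every lane with the session of the packet that it serves, or with $0$ if it is idle. Label the $r_e$ lanes of link $e$ in the ideal network in the same way.

**Lemma 7.** *If a lane of virtual link $e$ has label $c$ in slot $t$, then for every label $c'$,*
$$\langle v_e^{c'}-v_e^c,\,Q(t)\rangle\le4DF^{\max}.$$
*For a lane of the ideal network, the same holds with $Y(t)$ in place of $Q(t)$ and with $D$ on the right.*

*Proof.* Suppose that $c\ne0$, and let $s$ be the slot in which the packet entered the tunnel. Session $c$ then had the largest differential, and that differential was positive. Hence $\langle v_e^{c'}-v_e^c,Q(s)\rangle\le0$. The tunnel was open, so $G_e(s)+\mu_e(s)\le F^{\max}$ by Lemma 1. Since the virtual link is FIFO, $t-s\le F^{\max}$. Each queue changes by at most $D$ per slot, which gives the bound.

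Suppose that $c=0$. Then $G_e(t)+\mu_e(t)<r_e$. By Lemma 1 and (1), $F_e(t)<T$, so the tunnel is open. Yet fewer than $R_e^{\rm in}$ packets enter it. Either no request was made, in which case $W_e(t)\le T$, or the selected queue was short of packets, in which case $W_e(t)\le dR_{\max}\le D$. The bound holds in both cases.

In the ideal network, a busy lane serves a session whose current differential is maximal and positive. An idle lane means that the largest differential is nonpositive or that there is a shortage. This gives the bound $D$. ∎

### C. Completing the Proof

Let $x(t)$ be the vector obtained by moving each packet from router to router when its copy is served by the virtual link. That is, $x(0)=0$, and in slot $t$ we add $A(t)$ and subtract $v_e^c$ for each lane of $e$ with label $c$. Counting packets gives
$$x_i^c-Q_i^c=\sum_{e\text{ out of }i}G_e^c+\sum_{e\text{ into }i}(F_e^c-G_e^c),$$
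where $G_e^c$ is the number of session $c$ copies waiting in the virtual link. Both $F_e^c$ and $G_e^c$ lie in $[0,F^{\max}]$, so
$$\|x-Q\|_\infty\le dF^{\max}\le DF^{\max}. \tag{5}$$

Fix $t$ and write $\sigma=\sigma(t)$. For $s\le t$ define
$$z(s)=x(s)-Y(s)-\sum_{\tau<s}\big(A(\tau)-A'(\tau)\big).$$
Pair each virtual lane with a lane of the same link in the ideal network. If their labels in slot $s$ are $c$ and $c'$ respectively, the pair contributes $u=v_e^{c'}-v_e^c$ to $z(s+1)-z(s)$. By Lemma 7 and (5),
$$\langle u,z(s)\rangle\le 4DF^{\max}+4DF^{\max}+D+4\sigma .$$

Join $z(s)$ to $z(s+1)$ by taking these steps one after another, each as a line segment. During the slot, each coordinate moves by at most $dR_{\max}\le D$. So throughout the segment with velocity $u$,
$$\langle u,z\rangle\le 8DF^{\max}+5D+4\sigma\le13DF^{\max}+4\sigma .$$
Lemma 6 with $\rho=2$ gives $\|z(t)\|\le5^{N/2}(13DF^{\max}+4\sigma)$. Finally,
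$$\|Q(t)-Y(t)\|_\infty\le\|z(t)\|+DF^{\max}+\sigma,$$
which proves the theorem. ∎

## Appendix C: Proof of Proposition 4

Let $m$ be the largest entry of a vector in $\mathcal S$. In a given slot, write $\nu=\min\{\mu,Q\}$ and $\nu'=\min\{\mu',Q'\}$. The vector $z=Q-Q'-\sum(A-A')$ starts at $0$ and moves by
$$u=(I-P)(\nu'-\nu).$$
This is an integer vector, and $\|u\|_1\le\rho$ for some $\rho\ge1$ that depends only on $\mathcal S$ and $P$.

Since $0\le\nu'\le\mu'$ and $\mathcal S$ is closed under zeroing coordinates, $\nu'$ lies in the convex hull of $\mathcal S$. By the choice of $\mu$,
$$\langle u,Q\rangle\le\langle Q,(I-P)(\mu-\nu)\rangle\le\langle Q,\mu-\nu\rangle\le Nm^2 .$$
The last step holds because $\mu_i>\nu_i$ only if $Q_i<m$. By symmetry, $-\langle u,Q'\rangle\le Nm^2$.

Hence $\langle u,z\rangle\le2Nm^2+\rho\,\sigma(t)+\rho^2$ along every step before time $t$. Apply Lemma 6, and use $\|Q(t)-Q'(t)\|_\infty\le\|z(t)\|+\sigma(t)$. ∎

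## Appendix D: Proof of Theorem 5

Write $F$ for the backlog of the tunnel $(p,s_0)$, and put
$$h_k=Q_{s_k}^{c_k}\quad(0\le k\le n),\qquad Z=Q_p^1+F^1+h_0 .$$
Under any discipline $F(t+1)=(F(t)-2)^++\mu(t)$, with $\mu(t)\le4$. Hence $F\le202$, and the tunnel is never closed in two consecutive slots.

### A. Strict Priority

We prove by induction that the following statements hold at all times $t\ge1$.

- **(I1)** The exit queues at $a_k,b_k,a_k',b_k',w_1,w_2,p$ hold exactly their exogenous arrivals of the previous slot. Also $Q_{s_0}^2\le2$.
- **(I2)** For $k\ge1$, the session $c_k$ queues at $s_k,a_k,b_k,a_k',b_k'$ are at most $6,5,4,3,2$ respectively.
- **(I3)** $Z\le13$.

Nothing is sent in slot 0, so they hold at $t=1$. Assume that they hold up to time $t$. Note that $s_k$ has no incoming link for $k\ge1$, so it only ever holds session $c_k$.

*Exits.* The wrong session has at most 13 packets at the tail of an exit and at least 15 at its head. Hence no exit requests the wrong session, and every exit queue is emptied.

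*Main links.* Along the path of stage $k\ge1$, the queues of session $c_{k-1}$ are
$$0,\quad 13\text{ or }14,\quad 14,\quad 14\text{ or }15,\quad 15,\quad 15\text{ or }16 .$$
None of their differentials is positive. The same is true of session 2 on $s_0\to w_1$. So a main link requests only the session of its stage, and it does so whenever that differential is positive.

*Taps.* Since $h_{k-1}\le13$, no tap into stage $k$ requests session $c_{k-1}$. The only possible tap transmission takes a session 2 packet from $s_0$ to $a_1$ or $a_1'$, at a time when the receiving queue is at most 1.

These facts give (I1) at time $t+1$.

For (I2), a queue at its bound exceeds its successor on the path, so it sends one packet and receives at most one. A queue that receives a tap packet ends with at most 3. Any other queue is below its bound and receives at most one packet.

For (I3), if $h_0(t)>0$ then $s_0$ sends a session 1 packet to $w_1$, and $Z$ does not increase. It therefore suffices to show that $h_0(t)=0$ implies $Z(t)\le12$. Since $Z(t)\le t$, we may assume $t>12$.

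If $h_0(t)=0$, no session 1 packet left the tunnel in slot $t-1$. By priority, $F^1(t-1)=0$. We claim that in some slot $\tau\in\{t-2,t-3\}$ the tunnel was open and received no session 1 packet.

- If it was open in slot $t-2$, take $\tau=t-2$.
- Otherwise it was open in slot $t-3$ and received at least three packets of one session. They were not of session 1, since one of them would still be inside at time $t-1$. Take $\tau=t-3$.

In slot $\tau$, the differential of session 1 was thus nonpositive or at most that of session 2. In either case it was at most 6. Since $h_0$ falls by at most one per slot, $h_0(\tau)\le3$, and so $Q_p^1(\tau)\le9$. It follows that
$$Z(t)\le Q_p^1(t-1)+1\le12 .$$
This completes the induction.

All $10n+6$ router queues are thus at most 16, and $F\le202$. Part 1 of the theorem follows.

### B. Under FIFO Most Slots Are Regular

From now on the forwarder uses FIFO. Call a slot *regular* if:

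- **(R1)** no arrival is missing;
- **(R2)** every main link carries a packet of its stage's session, no tap carries a packet, and no exit carries the wrong session;
- **(R3)** every exit queue with a wide exit sends all the packets that it holds at the start of the slot.

**Lemma 8.** *The expected number of irregular slots before time $t$ is at most $C(1+\epsilon t)$, where $C$ depends only on $n$.*

*Proof.* Let $\Xi(t)$ count the missing arrivals before time $t$. Call a count *negligible* if it is at most a constant multiple of $1+\Xi(t)$, with the constant depending only on $n$. It suffices to show that the number of irregular slots is negligible. This is clear for violations of (R1).

By part 1 of the theorem and Corollary 3, the total backlog under FIFO is bounded on every sample path by a constant that depends only on $n$.

*Violations of (R2).* Each of $w_1,w_2$ has a single outgoing link, of capacity 16. Apart from missing arrivals, it also has 16 exogenous arrivals per slot. So the number of packets of the other session that enter it over links is negligible. In particular, exits carry a negligible number of wrong packets.

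Now argue downwards from $k=n$ to $k=1$. Assume that the taps out of $s_k$ carry a negligible number of packets; for $k=n$ there are no such taps. The packets generated at $s_k$ can leave the path of stage $k$ early only by these taps or as wrong packets on exits. Hence each main link of the stage carries session $c_k$ in all but a negligible number of slots.

Router $a_k$ has total outgoing capacity 15. Its exogenous arrivals and its incoming main link already supply $15t$ packets, up to a negligible number. So the tap into $a_k$ carries a negligible number of packets. The same holds for $a_k'$, with 16 in place of 15. This completes the inductive step.

Finally, session 1 packets generated at $p$ can avoid the link $s_0\to w_1$ only by taps or as wrong packets on exits. So this link also carries its session in all but a negligible number of slots.

*Violations of (R3).* Fix an exit queue with a wide exit. It receives at most 16 packets per slot. If it is not emptied in some slot, its differential on the exit is positive, so the exit makes a request. There are two cases.

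(a) The exit requests the wrong session. That session has at least 15 packets at the head of the exit, and hence at least 16 at its tail. The other links out of the tail have total capacity at most 4, so the exit carries wrong packets. The number of such slots is negligible.

(b) The exit requests its own session, and then carries 20 packets.

Consider the number of packets left unsent in this queue. From one slot to the next, it rises by at most 16 in case (a) and falls by at least 4 in case (b). In all other slots it is zero. So case (b) occurs at most four times as often as case (a). ∎

If slot $t-1$ is regular, then
$$Q_{b_k}^{c_{k-1}}(t)=14,\qquad Q_{b_k'}^{c_{k-1}}(t)=15,\qquad Q_{s_0}^2(t)\le2,\qquad Q_p^2(t)=6\zeta(t-1). \tag{6}$$
Moreover, a regular slot changes neither $Z$ nor $h_n$.

### C. Each Stage Doubles the Excess

**Lemma 9.** *If slots $t-1$ and $t$ are regular, then $h_n(t)-30\ge2^n\,(h_0(t)-30)$.*

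*Proof.* All queues are evaluated at time $t$. Fix $k\ge1$, and suppose that $h_{k-1}-Q_{a_k}^{c_{k-1}}\ge3$. Router $s_{k-1}$ holds at most two packets of the other session, so the tap into $a_k$ requests session $c_{k-1}$. This request is met, because $h_{k-1}\ge3$, the router has three outgoing unit links, and exits are served last. That contradicts (R2). The same reasoning applies to $a_k'$, so
$$Q_{a_k}^{c_{k-1}}\ge h_{k-1}-2,\qquad Q_{a_k'}^{c_{k-1}}\ge h_{k-1}-2 .$$

Each main link of stage $k$ carries session $c_k$. On each of them, the differential of $c_k$ is therefore at least 1 and at least that of $c_{k-1}$. By (6), it is at least $h_{k-1}-16$ on $a_k\to b_k$, and at least $h_{k-1}-17$ on $a_k'\to b_k'$. The five differentials along the path sum to $h_k$, so
$$h_k\ge3+(h_{k-1}-16)+(h_{k-1}-17).$$
That is, $h_k-30\ge2(h_{k-1}-30)$. Iterating over $k$ proves the lemma. ∎

### D. FIFO Creates the Initial Excess

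Call an interval of 400 slots a *trigger* if $\zeta=1$ in its first 200 slots and $\zeta=0$ in its last 200.

**Lemma 10.** *If slots $\tau,\dots,\tau+399$ are regular and form a trigger, then $h_0(t)\ge31$ for some $t\in[\tau+1,\tau+399]$.*

*Proof.* Suppose that $h_0\le30$ throughout this range.

In slots $\tau+1,\dots,\tau+200$, (6) shows that the largest differential across the tunnel is at least 4. So the tunnel receives four packets whenever it is open. Its backlog rises by at least 2 in each open slot, and it falls by 2 only when it exceeds 200. At time $t_0=\tau+201$ we therefore have
$$199\le F(t_0)\le202 .$$
From $t_0$ to the end of the trigger, $Q_p^2=0$ and only session 1 enters the tunnel.

Under FIFO, in slots $t_0,\dots,t_0+98$ the forwarder sends only packets that it held at time $t_0$. During these slots, 99 new session 1 packets arrive at $p$. Hence $Z(t_0+99)\ge99$. Since $Z$ is constant over regular slots, $Z\ge99$ throughout the trigger.

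By time $t_0+101$, all packets held at time $t_0$ have left the tunnel. From then on it contains only session 1, and
$$Q_p^1+F=Z-h_0\ge69 .$$
In each such slot, either $F\ge4$, or $Q_p^1\ge66>h_0$ and four packets enter the tunnel. In both cases $F\ge2$ in the next slot.

From slot $t_0+102$ on, $s_0$ thus receives two session 1 packets per slot and sends one. This gives $h_0(t_0+133)\ge31$. Since $t_0+133\le\tau+399$, we have a contradiction. ∎

### E. Completing the Proof

Divide time into blocks, each made of $m$ consecutive intervals of 400 slots. Call a block *successful* if all its slots are regular and at least one of its $m$ intervals is a trigger.

By Lemmas 9 and 10, $h_n\ge2^n+30$ at some time in a successful block. Since $h_n$ is constant over regular slots, this bound holds throughout the block.

By Lemma 8, the long-run expected fraction of unsuccessful blocks is at most
$$(1-2^{-400})^m+400\,mC\epsilon .$$
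Choose $m$ so that the first term is at most $15/(2^n+30)$. For all sufficiently small $\epsilon$, the second term is also at most $15/(2^n+30)$. Then
$$\bar B\ge(2^n+30)\Big(1-\frac{30}{2^n+30}\Big)=2^n ,$$
which proves part 2 of the theorem. ∎
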